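# Exponential Lower Bounds for Globally Convergent Algorithms in Transmission Tomography

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that the global convergence theorem of Lange and Fessler for transmission tomography cannot be strengthened to a polynomial bound on the number of iterations. Our first example is a row of $p$ pixels with two projections, a quadratic prior, and condition number $O(p^2)$. Started from a uniform image of polynomially small height, the convex algorithm needs $\exp(\Omega(p/\ln p))$ iterations to approach the maximum point. So does its version with one Newton step, and so, with different counts, does the gradient algorithm. If the safeguard against rapid decrease of a pixel is removed, the exact convex algorithm needs doubly exponentially many iterations.

When there is no prior and the optimal line integrals are at most $\tau<1$, we prove that the convex algorithm has loglikelihood error $O(\ln n/n)$, with explicit constants. The EM algorithm obeys no such bound. For each $\tau\in(0,1]$ we construct sparse, polynomially conditioned, unpenalized problems with line integrals at most $\tau$ on which exact EM needs exponentially many iterations. These last problems use general intersection lengths rather than a scanner geometry. All results assume exact arithmetic.

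Key words: EM algorithm, convex algorithm, smoothing prior, iteration complexity, lower bound

## I. INTRODUCTION

Convergence rates for the EM algorithm in emission tomography are now well understood. Zhao [13] proved that its loglikelihood error after $n$ iterations is $O(1/n)$, with a constant that is only logarithmic in the smallest starting value. Modrzyk et al. [11] extended this rate to a version with convex penalties. It is natural to expect similar bounds in transmission tomography, where the loglikelihood is also concave.

Lange and Fessler [9] compared three transmission algorithms: the EM algorithm of Lange and Carson [8], the gradient algorithm of Lange et al. [7], and a convex algorithm based on ideas of De Pierro [1, 2]. They showed that the EM and convex algorithms converge to the maximum of the log posterior from every positive image. Their proof gives no rate. Slow convergence in practice led to alternatives such as paraboloidal surrogates [5], and the effect of the complete data on the local rate of EM has been analyzed in the emission setting [6]. As far as we know, it has remained open whether the three algorithms need only polynomially many iterations when the data and the condition number are polynomially bounded.

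We show that none of them does. It is common knowledge that a multiplicative algorithm is slow to revive a pixel that has nearly vanished. In our examples these delays compound. While one pixel recovers, the next is pushed still closer to zero, and the waiting times grow geometrically.

Chains of stationary points with growing escape times were used by Du et al. [3] for gradient descent and by Li et al. [10] for policy gradient methods. We borrow that outline, as well as the familiar use of chained quadratics in lower bounds [12]. The objectives in [3, 10] are neither convex nor concave. Ours are strongly concave on the relevant region, so the delay has to come from the way each algorithm scales its steps.

Section II recalls the algorithms. Section III gives the lower bounds for the convex and gradient algorithms under a quadratic prior. Section IV shows that the convex algorithm has a polynomial bound once the prior is dropped, provided attenuation is weak. Section V shows that the EM algorithm can be exponentially slow even then. Section VI discusses the scope of these results.

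## II. THE THREE ALGORITHMS

Pixel $j$ has attenuation $\mu_j\ge0$. Projection $i$ has source intensity $d_i>0$, observed count $Y_i$, intersection lengths $l_{ij}\ge0$, and line integral $s_i=\langle l_i,\mu\rangle$. Up to a constant, the negative log posterior under a quadratic prior is

$$F(\mu)=\sum_i\left(d_ie^{-s_i}+Y_is_i\right)+\gamma\sum_{\{j,k\}\in N}(\mu_j-\mu_k)^2. \tag{1}$$

We write $k\sim j$ if $\{j,k\}\in N$, and $n_j$ for the number of neighbors of $j$. As in [9], we assume that $B_j=\sum_iY_il_{ij}$ is positive for all $j$. Throughout, $g$ is the gradient of $F$, $\hat\mu$ is a minimum point of $F$, and $\mu^+$ is the iterate following $\mu$. Multiplying all $d_i$, all $Y_i$, and $\gamma$ by one constant changes none of the iterates below.

### A. Convex Algorithm

This algorithm minimizes a separable convex majorant of $F$. The derivative of its $j$th term at a trial value $m$ is

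$$\chi_j(m)=\sum_il_{ij}\left[Y_i-d_ie^{-ms_i/\mu_j}\right]+2\gamma\sum_{k\sim j}(2m-\mu_j-\mu_k). \tag{2}$$

Let $m_j$ be the positive root of $\chi_j$, or 0 if there is none. For a fixed $\epsilon\in(0,1)$, the update is

$$\mu_j^+=\max(m_j,\epsilon\mu_j). \tag{3}$$

We call this the exact version. It is the one covered by Theorem 1 of [9]. The Newton version uses $m_j=\mu_j-\chi_j(\mu_j)/\chi_j'(\mu_j)$ in (3); compare equation (16) of [9]. The unsafeguarded version accepts the root whenever it is positive, a rule that [9] attributes to De Pierro. We denote it by $\epsilon=0$.

### B. Gradient Algorithm

For the prior in (1), equation (18) of [9] reads

$$\mu_j^+=\mu_j-\frac{\mu_jg_j}{B_j+2\gamma n_j\mu_j}=\mu_j\,\frac{\sum_il_{ij}d_ie^{-s_i}+2\gamma\sum_{k\sim j}\mu_k}{B_j+2\gamma n_j\mu_j}. \tag{4}$$

### C. EM Algorithm

Take $\gamma=0$. Let $\Phi_{ij}$ be the expected number of photons leaving pixel $j$ along projection $i$. Thus $\Phi_{ij}=d_i\exp(-\sum_kl_{ik}\mu_k)$, where $k$ runs over $j$ and the pixels preceding it. Put $w_j=\sum_il_{ij}\Phi_{ij}$. The EM algorithm [8] chooses $\mu_j^+$ to maximize

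$$Q_j(m)=-(w_j+g_j)m+\sum_i\Phi_{ij}(e^{l_{ij}\mu_j}-1)\ln(1-e^{-l_{ij}m}),$$

where the sum is over $l_{ij}>0$. Equivalently,

$$\sum_il_{ij}\Phi_{ij}\,\frac{e^{l_{ij}\mu_j}-1}{e^{l_{ij}\mu_j^+}-1}=w_j+g_j. \tag{5}$$

The usual EM inequality gives

$$F(\mu)-F(\mu^+)\ge\sum_j\left[Q_j(\mu_j^+)-Q_j(\mu_j)\right], \tag{6}$$

and every term on the right is nonnegative.

## III. EXPONENTIAL DELAY UNDER A SMOOTHING PRIOR

Place $p\ge4$ unit square pixels in a row, with adjacent pixels as neighbors. Projection 1 crosses pixel 1 only. Projection 2 runs along the row, so its line integral is $S=\sum_j\mu_j$. Set

$$\gamma=p^3,\qquad Y_1=64\gamma,\qquad d_2=1,$$

and complete the data in one of two ways.

- Example 1: $d_1=Y_1+4$ and $Y_2=1$.
- Example 2: $d_1=Y_1e^{2/p}$ and $Y_2=2$.

Let $\alpha=\ln(d_1/Y_1)$ and $A=32\gamma$. In Example 1 we have $1/(17\gamma)\le\alpha\le1/(16\gamma)$. In Example 2 we have $\alpha=2/p$. Both examples satisfy the hypotheses placed on the data and the prior in Section IV of [9]. The first lemma shows that they are easy optimization problems.

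**Lemma 1** *In both examples:*

*a) $2\alpha/3\le\hat\mu_j\le\alpha$ for all $j$.*

*b) On the box $[0,\alpha]^p$, the eigenvalues of $d^2F$ lie between $2\gamma/p^2$ and $120\gamma$.*

*c) If $\mu$ lies in this box and $\mu_p\le\alpha/6$, then $F(\mu)-F(\hat\mu)\ge p^2\alpha^2/4$.*

PROOF: Truncating all components at $\alpha$ increases no term of (1). Since $F$ is strictly convex, $\hat\mu$ lies in the box. Put $P=Y_2-e^{-S}$, evaluated at $\hat\mu$. In both examples $0\le P\le p\alpha$. Sum the optimality conditions $g_j\ge0$, first over all $j$ and then over $j\ge k$. This gives

$$\alpha-\hat\mu_1\le\frac{pP}{Y_1},\qquad\hat\mu_{k-1}-\hat\mu_k\le\frac{(p-k+1)P}{2\gamma}.$$

Hence $\alpha-\hat\mu_j\le\alpha/(64p)+\alpha/4\le\alpha/3$, which is a).

On the box,

$$\xi^t\,d^2F\,\xi\ge2\gamma\Big[\xi_1^2+\sum_j(\xi_{j+1}-\xi_j)^2\Big]\ge\frac{2\gamma}{p}\max_j\xi_j^2.$$

This proves the lower bound in b). The largest eigenvalue is at most $d_1+p+8\gamma\le120\gamma$. Part c) follows from the same display by Taylor expansion around $\hat\mu$, since $\hat\mu_p-\mu_p\ge\alpha/2$. ■

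By b), projected gradient descent on the box halves its error every $O(p^2)$ iterations. The next lemma explains why the algorithms of Section II behave differently.

**Lemma 2** *Start from a uniform image with $0<\mu_j^0\le\alpha/A^2$. Apply any version of the convex algorithm to Example 1, or apply the gradient algorithm to Example 2 and put $\epsilon=3/4$. Then*

*a) All iterates lie in $(0,\alpha]^p$, and $\mu_j^1\le\alpha/A^2$ for $j\ge2$.*

*b) For $n\ge1$ and $j\ge2$,*

$$\mu_j^{n+1}\le\mu_j^n\max\Big(\epsilon,\ \frac A\alpha\max_{k\ge j-1}\mu_k^n\Big). \tag{7}$$

*c) Every nonzero step of the gradient algorithm decreases $F$, so the step halving used in [9] is never invoked.*

PROOF: Consider Example 1. Let $\bar\mu_j$ be the average of $(\mu_j+\mu_k)/2$ over $k\sim j$. Then

$$\chi_j(m)=1_{\{j=1\}}Y_1(1-e^{\alpha-m})+1-e^{-mS/\mu_j}+4\gamma n_j(m-\bar\mu_j).$$

If $\mu\in(0,\alpha]^p$, then $\chi_j(0)<0<\chi_j(\alpha)$, and the root lies in $(0,\alpha)$. For $j\ge2$ it also lies below $\bar\mu_j$. Because $\chi_j$ is increasing and concave, the Newton value does not exceed the root. This proves a).

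Next we show that $\mu_1^n\ge\alpha/2$ for $n\ge1$. The inequality $S/\mu_1\le2p$ holds at the uniform start and whenever $\mu_1\ge\alpha/2$. Under it, the Newton value for pixel 1 is

$$\frac{\mu_1\chi_1'(\mu_1)-\chi_1(\mu_1)}{\chi_1'(\mu_1)}\ge\frac{Y_1\alpha-S}{d_1+2p+4\gamma}\ge\frac{(64\gamma-p)\alpha}{68\gamma+2p+4}\ge\frac\alpha2.$$

The root is at least as large, so the claim follows by induction.

For $j\ge2$ the root $m$ satisfies $1-e^{-mS/\mu_j}\le8\gamma\bar\mu_j\le1/2$. Since $-\ln(1-u)\le2u$ on $[0,1/2]$, we get $m\le16\gamma\mu_j\bar\mu_j/S$. Together with $S\ge\alpha/2$, this gives (7).

Now consider Example 2. For $\mu_1\le\alpha$ we have $\mu_1d_1e^{-\mu_1}\le\alpha Y_1$. It follows from (4) that $(0,\alpha]^p$ is mapped into itself. For $j\ge2$, put $u=\max_{k\sim j}\mu_k/\alpha$. Then

$$\mu_j^+/\mu_j\le\tfrac12+4p^2u\le\max(\tfrac34,Au).$$

This holds from $n=0$ on and proves a) and b).

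For c), put $\xi=\mu^+-\mu$. Then

$$F(\mu^+)-F(\mu)\le-\sum_j\Big(\frac{B_j}{\mu_j}+2\gamma n_j\Big)\xi_j^2+\frac{d_1}2\xi_1^2+\frac12\Big(\sum_j\xi_j\Big)^2+2\gamma\sum_jn_j\xi_j^2.$$

Here $B_j=2+1_{\{j=1\}}Y_1$ and $d_1/2\le Y_1/\mu_1$. Cauchy's inequality and $S\le2$ give $(\sum_j\xi_j)^2\le2\sum_j\xi_j^2/\mu_j$. The right side is therefore at most $-\sum_j\xi_j^2/\mu_j$. ■

**Theorem 1** *In the setting of Lemma 2, the inequalities*

$$\mu_j^n\le\alpha/A^2\quad\text{for all }j\ge k$$

*hold in each of the following ranges:*

*a) for $2\le k\le p$ and $n\le(1+\kappa)^{k-2}$, where $\epsilon>0$ and $\kappa=\min\{1,\ln(1/\epsilon)/\ln A\}$;*

*b) for $4\le k\le p$ and $n\le2^{2^{k-4}}$, in the case of the unsafeguarded convex algorithm.*

*In these ranges $F(\mu^n)-F(\hat\mu)\ge p^2\alpha^2/4$.*

PROOF: Define the depth of pixel $j$ as $\log_A[\alpha/(A\mu_j^n)]$, and let $R_k^n$ be the least depth among the pixels $j\ge k$. The desired inequalities say that $R_k^n\ge1$. By Lemma 2, this holds for $n=0,1$ and $k\ge2$. Also $R_k^n\ge-1$ always, and

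$$R_k^{n+1}\ge R_k^n+\min\{\log_A(1/\epsilon),\,R_{k-1}^n\}\qquad(n\ge1,\ k\ge2). \tag{8}$$

In particular, $R_k$ falls by at most 1 per iteration.

Let $T_k$ be the largest $n$ such that $R_k^1,\dots,R_k^n$ are all at least 1. The $T_k$ are nondecreasing in $k$, and an infinite value leaves nothing to prove. By (8), $R_{k+1}$ gains at least $\kappa$ in each of the steps $n=1,\dots,T_k$. It then stays at least 1 for $\lfloor\kappa T_k\rfloor$ further steps. Thus

$$T_{k+1}\ge T_k+1+\lfloor\kappa T_k\rfloor\ge(1+\kappa)T_k.$$

Since $T_2\ge1$, part a) follows.

Now let $\epsilon=0$. Suppose that $R_k^m\ge H_k$ for a positive integer $H_k$ and some $1\le m\le T_k$. Then $R_k^{m+i}\ge H_k-i$ for $0\le i<H_k$, so $T_k\ge m+H_k-1\ge H_k$. Using $R_{k+1}\ge R_k$ and (8), we find that $T_{k+1}\ge m+H_k$ and

$$R_{k+1}^{m+H_k}\ge H_k+\frac{H_k(H_k+1)}2.$$

We may therefore take $H_2=1$ and $H_{k+1}=H_k(H_k+3)/2$. Because $H_4=5$ and $H_{k+1}/2\ge(H_k/2)^2$, part b) follows. The last assertion is c) of Lemma 1. ■

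For fixed $\epsilon$ and $k=p$, part a) gives $\exp(\Omega(p/\ln p))$ iterations. The error $p^2\alpha^2/4$ equals 1 in Example 2. In Example 1 it exceeds 1 after the counts, intensities, and $\gamma$ are multiplied by $1200p^4$.

The sequence $H_k$ begins $1,2,5,20,230,26795$, and $H_{10}>10^{33}$. Ten pixels are thus enough to hold the unsafeguarded algorithm for more than $10^{33}$ iterations.

## IV. A RATE FOR THE CONVEX ALGORITHM WITHOUT SMOOTHING

All line integrals in Example 1 are far below 1. We now show that at such attenuation the delay cannot occur without the prior. The proof uses a logarithmic potential of the kind found in Eggermont [4] and Zhao [13].

**Theorem 2** *Suppose $\gamma=0$ and $\langle l_i,\hat\mu\rangle\le\tau<1$ for all $i$. Let $\mu^0$ be positive, and put*

$$d_+=\sum_id_i,\qquad K=\max_j\frac{F(\mu^0)}{B_j\mu_j^0},\qquad M=\max\Big(2,\frac1{1-\epsilon}\Big).$$

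*Then the exact convex algorithm satisfies, for $n\ge1$,*

$$F(\mu^n)-F(\hat\mu)\le\frac{MF(\mu^0)+d_+\ln K}{(1-\tau)n}+\frac{2d_+\ln(1+n)}{(1-\tau)^2n}.$$

PROOF: Write $\hat s_i=\langle l_i,\hat\mu\rangle$, $\pi_i=d_ie^{-\hat s_i}$, and $u_i=\hat s_i-s_i$. The gradient $\hat g$ at $\hat\mu$ satisfies $\hat g\ge0$ and $\langle\hat g,\hat\mu\rangle=0$. The error at $\mu$ is therefore

$$\Gamma=\langle\hat g,\mu\rangle+\sum_i\pi_i(e^{u_i}-1-u_i).$$

Since $u(e^u-1)\ge e^u-1-u\ge0$,

$$\begin{aligned}\sum_i\pi_i\hat s_iu_i+\langle g,\mu\rangle&=\langle\hat g,\mu\rangle+\sum_i\pi_i\left[u_i(e^{u_i}-1)-\hat s_i(e^{u_i}-1-u_i)\right]\\&\ge(1-\tau)\Gamma.\end{aligned} \tag{9}$$

We bound the two terms on the left separately.

If $\hat\mu_j>0$, then $B_j=\sum_il_{ij}\pi_i$, and $c_j=\sum_il_{ij}\pi_i\hat s_i$ is positive. The root of (2) is then $\rho\mu_j$, where $\rho>0$ and $\sum_il_{ij}\pi_i(e^{\hat s_i-\rho s_i}-1)=0$. The inequality $e^x-1\ge x$ gives $\rho\sum_il_{ij}\pi_is_i\ge c_j$. Consequently

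$$c_j\ln(\mu_j^+/\mu_j)\ge c_j(1-1/\rho)\ge\sum_il_{ij}\pi_iu_i.$$

Multiplying by $\hat\mu_j$ and summing yields

$$\sum_i\pi_i\hat s_iu_i\le\sum_jc_j\hat\mu_j\ln(\mu_j^+/\mu_j). \tag{10}$$

The majorant comes from Jensen's inequality and equals $F$ at every positive multiple of $\mu$. The update (3) minimizes it over all images that are at least $\epsilon\mu$ componentwise. Hence, for $0<\vartheta\le1/M$,

$$F(\mu^+)\le F((1-\vartheta)\mu)\le F(\mu)-\vartheta\langle g,\mu\rangle+2\vartheta^2d_+. \tag{11}$$

The second inequality uses $s^2e^{-s/2}\le4$ for $s\ge0$.

Let $\Gamma_m$ be the error at iteration $m$, and choose $1/\vartheta_m=M+(1-\tau)(m+1)$. Combine (9)–(11) and sum over $m<n$ to get

$$(1-\tau)\sum_{m<n}\Gamma_m\le\sum_jc_j\hat\mu_j\ln\frac{\mu_j^n}{\mu_j^0}+\sum_{m<n}\frac{\Gamma_m-\Gamma_{m+1}}{\vartheta_m}+2d_+\sum_{m<n}\vartheta_m.$$

The first sum on the right is at most $d_+\ln K$, because $B_j\mu_j^n\le F(\mu^0)$ and $\sum_jc_j\hat\mu_j=\sum_i\pi_i\hat s_i^2\le d_+$. The second equals

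$$M(\Gamma_0-\Gamma_n)+(1-\tau)\Big(\sum_{m<n}\Gamma_m-n\Gamma_n\Big).$$

Finally, $\sum_{m<n}\vartheta_m\le\ln(1+n)/(1-\tau)$. Cancelling the common sum and using $\Gamma_0\le F(\mu^0)$ completes the proof. ■

## V. EXPONENTIAL DELAY OF THE EM ALGORITHM

By (5), the logarithm of a small pixel changes by about $-g_j/w_j$ per iteration. The flux $w_j$ depends on whether attenuation lies in front of the pixel or behind it, and the likelihood can be almost indifferent to this choice. We arrange for each of $p$ pixels to sink while it is shaded and to recover while it is exposed. Recovery is then slower than descent by a constant factor. While one pixel recovers, it pushes the next one down with a force of the same size.

### A. Construction

Fix $\tau\in(0,1]$ and put $\theta=\tau/25$. Throughout this section $p$ is large. The symbols $O(\cdot)$ and $o(1)$ and the positive constants $c$ may depend on $\tau$, but they are uniform over pixels and iterations. Set

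$$\sigma=p^{-5},\quad\delta=p^{-6},\quad\eta=p^{-7},\quad\beta=p^{-47},\quad W=\beta/\eta=p^{-40},\quad\omega=\beta p^{-33},$$

$$\sigma_k=\sigma\Big(1-\frac{k(k+1)}{2p^4}\Big).$$

For $1\le k\le p$, cell $k$ consists of three pixels $f_k,a_k,b_k$. There is one more pixel, $z$. We use the same symbol for a pixel and its attenuation. Each projection is specified by its count $Y_i$ and a target $t_i$, with $d_i=Y_ie^{t_i}$.

| Projection | Pixels | Lengths | Count | Target |
|---|---|---|---|---|
| cell $k$ | $f_k,a_k,b_k$ | $1,1,1$ | $1$ | $6\theta$ |
| link $k$ | $a_k,f_{k+1},b_{k+1},a_{k+2}$ | $1,2,2,1$ | $\beta$ | $\sigma_k+12\theta\,1_{\{k<p\}}$ |
| sensor $k$ | $a_{k-1},f_k$ | $1,\delta$ | $\beta\eta$ | $3\theta\delta$ |
| brake | $z,a_1$ | $1,\eta$ | $W$ | $0$ |
| clock | $z$ | $\omega$ | $W/\omega^2$ | $-\omega$ |

Pixels are listed in order from the source. Those with an index outside $1,\dots,p$ are omitted and count as 0 in formulas. The starting image is

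$$f_k=b_k=3\theta,\qquad a_k=\beta^2,\qquad z=\theta.$$

We rescale it to a uniform image at the end.

Let $\varphi(x)=e^{-x}-1+x$ and $h(x)=\varphi'(x)=1-e^{-x}$. Changing (1) by a constant, we take

$$F(\mu)=\sum_iY_i\varphi(s_i-t_i)-W\omega^{-2}\varphi(\omega).$$

With the constant absorbed into the clock term, every term is nonnegative. We call $s_i-t_i$ a residual. Let $\mathcal L=\{\mu\ge0:F(\mu)\le F(\mu^0)\}$. This set contains all EM iterates.

Two ratios are nearly unaffected by the large force of the cell projection. Define

$$D_k=\ln\frac{\beta(1-e^{-b_k})}{e^{a_k}-1},\qquad q_k=\frac{e^{f_k}-1}{1-e^{-b_k}}.$$

We call $D_k$ the depth of cell $k$, and we call the cell *dormant* if $D_k\ge0$. A dormant cell has $a_k\le\beta$. All cells are dormant at the start. Note also that $f_k\le q_k$.

### B. A Single Iteration

**Lemma 3**

*a) On $\mathcal L$, we have $f_k+a_k+b_k=6\theta+O(p^{-20})$, and all line integrals are at most $\tau$.*

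*b) An EM step multiplies each pixel by $1+o(1)$. Moreover, $\theta e^{-2\omega n}\le z^n\le\theta e^{-\omega n/3}$.*

*c) For every pixel $j$ of a cell, $F(\mu)-F(\mu^+)\ge c\mu_jg_j^2$.*

*d) With $\Phi=e^{6\theta-f_k-a_k}$,*

$$D_k^+-D_k=(1+o(1))\left[\frac{g(a_k)-g(b_k)}\Phi+O(\beta p^{-20})\right]. \tag{12}$$

*If cell $k$ is dormant, then also*

$$\ln\frac{q_k}{q_k^+}=(1+o(1))\left[\frac{\beta\eta\delta}\Phi\,h\big(a_{k-1}+\delta(f_k-3\theta)\big)+O(\beta p^{-20})\right]. \tag{13}$$

PROOF: At the start, the brake and clock terms are $O(W)$ and the other terms total $o(W)$. Each cell residual on $\mathcal L$ is therefore $O(W^{1/2})=O(p^{-20})$. The sum of the brake and clock terms increases with $a_1$ and has slope at least $W/2$ in $z$. Its starting value is within $o(W)$ of its value at $z=\theta$, $a_1=0$. Hence $z\le\theta+o(1)$ on $\mathcal L$. Every line integral is then at most $24\theta+o(1)$, which proves a).

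On $(0,1]$, the derivative of $\ln(e^x-1)$ with respect to $\ln x$ lies in $[1,2]$. By a), each ratio in (5) is thus a power of $\mu_j/\mu_j^+$ with exponent in $[1,2]$. The same is true of their weighted average $1+g_j/w_j$.

For a pixel in a cell, the cell projection contributes between $e^{-1}$ and $e$ to $w_j$, and $O(p^{-20})$ to $g_j$. The other projections contribute $O(\beta)$ to each. All ratios in (5) are consequently $1+O(p^{-20})$. For the pixel $z$,

$$w=(1+o(1))W/\omega,\qquad g=W\left[1+z+h(z+\eta a_1)+o(1)\right].$$

So $\ln(z/z^+)$ lies between $\omega/3$ and $2\omega$. This proves b).

For c), use $l^2e^{lm}/(e^{lm}-1)^2\le1/m^2$, and $e^x-1\le2x$ on $[0,1]$. These give $|Q_j''(m)|\le8w_j/\mu_j$ for $m\ge\mu_j/2$. Since $Q_j'(\mu_j)=-g_j$, the trial value $\mu_j-\mu_jg_j/(8w_j)$ increases $Q_j$ by at least $\mu_jg_j^2/(16w_j)$. Now apply (6).

For d), drop the index $k$. The fluxes leaving $f,a,b$ along the cell projection are $\Phi e^a,\Phi,\Phi e^{-b}$. Subtract $w_j$ from both sides of (5). The other projections then contribute $O(\beta p^{-20})$ to the left side, so

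$$\frac{e^a-1}{e^{a^+}-1}=1+\frac{g(a)}\Phi+O(\beta p^{-20}),$$

$$\frac{1-e^{-b}}{1-e^{-b^+}}=1+e^{-b}\Big(\frac{e^b-1}{e^{b^+}-1}-1\Big)=1+\frac{g(b)}\Phi+O(\beta p^{-20}).$$

Subtracting logarithms and applying the mean value theorem gives (12). If $a\le\beta$, the first display also holds with $f$ in place of $a$. Only the sensor distinguishes $g(f)$ from $g(b)$, and (13) follows. ■

The next lemma says that $f_k$ shades $a_k$ until the preceding cell wakes up, and then gets out of the way.

**Lemma 4** *Let $k\ge2$, and suppose cell $k$ is dormant at iterations $0,\dots,n$.*

*a) If cell $k-1$ is also dormant at these iterations, then $f_k^n\ge2\theta$.*

*b) If $a_{k-1}\ge\sigma/5$ at the $p^{19}/\beta$ iterations preceding $n$, then $f_k^n=o(1)$.*

PROOF: Let $\Lambda(x)=\ln[(e^x-1)/(1-e^{x-6\theta})]$, which is strictly increasing on $(0,6\theta)$. Fix $x$ in this interval. Since $f_k+b_k=6\theta+o(1)$, the inequality $f_k\le x$ implies $\ln q_k\le\Lambda(x)+o(1)$. Likewise $f_k\ge x$ implies $\ln q_k\ge\Lambda(x)-o(1)$. The quantity $\ln q_k$ starts at $\Lambda(3\theta)$ and moves by $o(1)$ per step.

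Observe that $\beta\eta\delta^2=\beta p^{-19}$ dominates the error in (13). In case a), $q_k$ therefore increases whenever $f_k\le5\theta/2$. Thus $\ln q_k$ never falls below $\Lambda(5\theta/2)-o(1)$, and $f_k\ge2\theta$.

Whatever the value of $a_{k-1}$, (13) shows that $q_k$ decreases whenever $f_k\ge4\theta$. Hence $q_k=O(1)$ throughout. In case b), each of the last $p^{19}/\beta$ steps lowers $\ln q_k$ by at least $c\beta\eta\delta\sigma=c\beta p^{-18}$. Thus $f_k^n\le q_k^n=O(e^{-cp})$. ■

### C. The Chain of Delays

Put $y_0=y_{-1}=0$, and for $1\le k\le p$ define

$$y_k=\frac{a_k-2a_{k+1}+a_{k+2}-\sigma_k}\sigma,\qquad G_k=y_k-2y_{k-1}+y_{k-2}+1_{\{k=1\}}\frac{h(z)}\sigma.$$

By Lemma 3, link $k$ has residual $\sigma y_k+O(p^{-20})$. Summing twice gives

$$a_j=\sum_{i=j}^p(i-j+1)(\sigma_i+\sigma y_i). \tag{14}$$

If all cells $j>k$ are dormant, then

$$y_j=-\frac{\sigma_j}\sigma+O\Big(\frac\beta\sigma\Big)\quad(j>k),\qquad y_k=\frac{a_k-\sigma_k}\sigma+O\Big(\frac\beta\sigma\Big)\quad(k\ge1). \tag{15}$$

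In that case $\sum_{j>k}y_j^2=p-k+o(1)$.

Call an iterate *regular* if $|y_j|\le2$ for all $j$. At a regular iterate, (14) gives $a_j=O(p^{-3})$. The force $Y_ih(s_i-t_i)$ of link $j$ is then $\beta\sigma[y_j+O(p^{-5})]$, and that of a sensor is $O(\beta\sigma p^{-5})$. The brake contributes $\beta h(z)+O(\beta\sigma p^{-5})$ to $g(a_1)$. The force of the cell projection cancels from $g(a_k)-g(b_k)$. With $\nu=\beta\sigma e^{-6\theta}$, we obtain

$$\begin{aligned}g(a_k)-g(b_k)&=\beta\sigma\left[G_k+O(p^{-5})\right],\\D_k^+-D_k&=(1+o(1))\,\nu e^{f_k+a_k}\left[G_k+O(p^{-5})\right].\end{aligned} \tag{16}$$

Call an iterate *calm* if $F(\mu)-F(\mu^+)\le\beta^2p^{-21}$. Since $F\ge0$ and $F(\mu^0)=O(\beta p^7)$,

$$\text{all but }O(p^{28}/\beta)\text{ iterates are calm.} \tag{17}$$

Finally, let $E=2F/(\beta\sigma^2)$. This quantity does not increase along the iteration. For $n\ge p/\omega$ we have $z\le e^{-p/3}$, which is negligible beside any fixed power of $p$.

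**Lemma 5** *Consider an iterate with $n\ge p/\omega$, and let $1\le k\le p$.*

*a) If $E\le p+1$, then $\sum_jy_j^2\le E+o(1)$.*

*b) If the iterate is regular and calm, then $E=\sum_jy_j^2+o(1)$, and $G_j=O(p^{-3})$ whenever $a_j\ge\sigma/5$.*

*c) If all cells $j>k$ are dormant and $E\le p-k+3/2$, then the iterate is regular and $a_j\ge\sigma/5$ for $1\le j<k$.*

*d) If in c) the iterate is also calm and $E>p-k+1/2$, then $a_k<\sigma/5$ and $y_j=O(1/p)$ for $j<k$.*

PROOF: In a), each link residual $x$ satisfies $\varphi(x)=O(\sigma^2p)$. Hence $x=O(p^{-4})$ and $\varphi(x)=(1+O(p^{-4}))x^2/2$. Summing the link terms gives the assertion.

In b), part c) of Lemma 3 gives $g(a_j)=O(\beta\sigma p^{-3})$ whenever $a_j\ge\sigma/5$. In every cell the larger of $f_j$ and $b_j$ exceeds $2\theta$, so its gradient obeys the same bound. These two gradients differ by $\delta$ times a sensor force. Thus $g(b_j)=O(\beta\sigma p^{-3})$ for all $j$, and (16) gives the bound on $G_j$.

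The force of cell projection $j$ differs from $g(b_j)$ by at most twice a link force. Its residual is therefore $O(\beta\sigma)$, and the cell terms contribute $O(p\beta)$ to $E$. The sensors, brake, and clock contribute $O(p^{-2})$. The links contribute $\sum_jy_j^2+o(1)$. This proves b).

In c), part a) and (15) give $\sum_{j\le k}y_j^2\le3/2+o(1)$. Regularity follows. For $j<k$ put $m=k-j+1\ge2$. The terms of (14) with $i>k$ total $O(p^2\beta)$. Cauchy's inequality applied to the others yields

$$\frac{a_j}\sigma\ge\frac{m(m+1)}2\left[1-\sqrt{\frac{2m+1}{m(m+1)}}-o(1)\right]\ge3\Big(1-\sqrt{5/6}\Big)-o(1)>\frac15.$$

In d), parts b) and c) give $G_j=O(p^{-3})$ for $j<k$. Summing twice gives $y_j=O(1/p)$ for $j<k$. If $a_k\ge\sigma/5$, the same argument covers $j=k$. Then b) and (15) give $E=p-k+o(1)$, contrary to assumption. ■

The brake and clock serve only to give every cell a large initial depth.

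**Lemma 6** *There is an $n_0\ge p/\omega$ such that all cells are dormant at iterations $0,\dots,n_0$, and at iteration $n_0$ we have $E=p+o(1)$ and $D_j\ge cp^{25}$ for all $j$.*

PROOF: While all cells are dormant, the iterate is regular, and (15) gives

$$G_1=\frac{h(z)}\sigma-1+o(1),\qquad G_2=1+o(1),\qquad G_j=p^{-4}+O(\beta/\sigma)\quad(j\ge3).$$

By (16), each $D_j$ with $j\ge2$ gains at least $\nu p^{-4}/2$ per step. During the first $1/\omega$ steps $z\ge\theta e^{-2}$, so $D_1$ gains at least $c\nu p^5$ per step. Afterwards it loses at most $O(\nu)$ per step.

Since $\nu/\omega=e^{-6\theta}p^{28}$, induction shows that all cells stay dormant through iteration $2p/\omega$. It also shows that all depths are at least $cp^{25}$ for $p/\omega\le n\le2p/\omega$. This interval has length $p^{34}/\beta$, so by (17) it contains a calm iterate $n_0$. Apply b) of Lemma 5 there. ■

We can now prove the lower bound.

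**Theorem 3** *Fix $\tau\in(0,1]$. There is a constant $C$ such that, for every sufficiently large $p$, some problem with $\gamma=0$, $3p+1$ pixels, and $3p+2$ projections has the following properties.*

*a) Each projection meets at most four pixels, and each pixel lies on at most four projections. The $Y_i$ are integers. All $Y_i$, $d_i$, and nonzero $l_{ij}$ lie in $[p^{-C},p^C]$.*

*b) Let $\mu^0=(1,\dots,1)$. Wherever $F(\mu)\le F(\mu^0)$, all line integrals are at most $\tau$ and all eigenvalues of $d^2F$ lie in $[p^{-C},p^C]$.*

*c) The EM algorithm with exact M step, started at $\mu^0$, satisfies $F(\mu^n)-F(\hat\mu)\ge1$ for all $n\le e^{\tau p/25}$.*

PROOF: We work first with the problem as constructed. Let $T_k$ be the first $n\ge n_0$ at which $E\le p-k+1/2$, so that $T_0=n_0$. We shall show that $T_{p-1}>e^{\theta p}$. We may assume that $T_{p-1}$ is finite.

The induction hypothesis for stage $k$ is that all cells $j\ge k$ are dormant through iteration $T_{k-1}$, and that at this iteration

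$$D_k\ge e^{\theta(k-1)}p^{24},\qquad D_j\ge p^{24}\quad(j>k). \tag{18}$$

Lemma 6 covers $k=1$. Assume the hypothesis for some $k\le p-1$.

We claim that the cells $j>k$ stay dormant through iteration $T_k$. Suppose they are dormant up to iteration $n$, where $T_{k-1}\le n<T_k$. Then c) of Lemma 5 applies at iterations $T_{k-1},\dots,n$, and so does (16). For $j\ge k+2$, (15) gives $G_j\ge p^{-4}-O(\beta/\sigma)$, so $D_j$ increases. At a calm iterate, d) of Lemma 5 and (15) give

$$G_{k+1}=1-2a_k/\sigma+o(1)>1/2, \tag{19}$$

so $D_{k+1}$ increases too. The iterates that are not calm change $D_{k+1}$ by $O(\nu)$ each. By (17), they change it by $O(p^{23})$ in all. Thus $D_{k+1}$ remains positive, and the claim follows. We also see that $D_j\ge p^{24}$ at iteration $T_k$ for $j\ge k+2$.

If $k=1$, then $D_2\ge cp^{25}-O(p^{23})$ at iteration $T_1$, and the induction step is complete. Let $k\ge2$. Cell $k$ is not dormant at iteration $T_k$, since otherwise (15) and a) of Lemma 5 would give $E\ge p-k+1-o(1)$. Let $T'\in(T_{k-1},T_k]$ be the first iteration at which it is not dormant. Let $J$ be the set of calm iterations $n$ with

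$$T_{k-1}+p^{19}/\beta\le n<T'.$$

By c) of Lemma 5, $a_{k-1}\ge\sigma/5$ throughout the stage. For $n\in J$, Lemma 4 therefore gives $f_k=o(1)$ and $f_{k+1}\ge2\theta$. Since $a_k\le\beta$, d) of Lemma 5 and (15) give $G_k=-1+o(1)$, while (19) gives $G_{k+1}=1+o(1)$. Hence for $n\in J$,

$$D_k^+-D_k=-(1+o(1))\nu,\qquad D_{k+1}^+-D_{k+1}\ge(1-o(1))e^{2\theta}\nu.$$

The other iterations in $[T_{k-1},T')$ number $O(p^{28}/\beta)$ and change $D_k$ by $O(p^{23})$. Because $D_k<0$ at iteration $T'$, (18) forces

$$\nu|J|\ge(1-o(1))\,e^{\theta(k-1)}p^{24}. \tag{20}$$

Outside $J$, the depth $D_{k+1}$ loses only $O(p^{23})$ during the stage, which is less than its value at iteration $T_{k-1}$. At iteration $T_k$ we therefore have

$$D_{k+1}\ge(1-o(1))e^{2\theta}\nu|J|\ge e^{\theta k}p^{24}.$$

This completes the induction. Since $\nu<1$, inequality (20) with $k=p-1$ gives $T_{p-1}>e^{\theta p}$.

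For $n<T_{p-1}$ we have $E>3/2$. For comparison, take $z=0$ and all $y_k=0$, with $a_k$ given by (14), $f_k=3\theta$, and $b_k=3\theta-a_k$. This image is feasible, its cell and link residuals vanish, and it has $E=O(p^{-2})$. Thus

$$F(\mu^n)-F(\hat\mu)\ge\beta\sigma^2/2=p^{-57}/2\qquad(n\le e^{\theta p}).$$

Next consider the Hessian. Any vector can be recovered from its line integrals by linear formulas with polynomially bounded coefficients. The clock determines $z$. The cells and links determine the second differences of the $a_k$, and hence the $a_k$ themselves. The sensors then determine the $f_k$, and the cells determine the $b_k$. On $\mathcal L$, the Hessian lies between $e^{-1}\sum_id_il_il_i^t$ and $\sum_id_il_il_i^t$. Its eigenvalues are therefore bounded above and below by fixed powers of $p$.

Finally, multiply all $Y_i$ and $d_i$ by $p^{60}$. The counts become integers, and the error becomes at least $p^3/2$. Replace each $l_{ij}$ by $l_{ij}\mu_j^0$ and each $\mu_j$ by $\mu_j/\mu_j^0$. This preserves the line integrals and the EM iteration, keeps all bounds polynomial, and makes the starting image uniform. ■

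By b) of Lemma 3, the safeguard (3) with any fixed $\epsilon$ is never active in this example when $p$ is large. For fixed $p$, any finite set of iterates depends continuously on $\gamma$ at 0, as does the optimal value. Part c) therefore persists for the penalized EM algorithm of [9] when $\gamma>0$ is small enough.

## VI. DISCUSSION

The convergence theorem of [9] admits no iteration bound that is polynomial in the number of pixels, the sizes of the data and starting values and their reciprocals, the condition number, and the inverse accuracy. Theorem 1 rules this out for the convex algorithm with an ordinary quadratic prior. Theorem 3 rules it out for the EM algorithm with no prior or a sufficiently weak one.

The results also bear on two comparisons made in [9]. First, the advantage of the convex algorithm over EM is attributed there to the cost of an iteration. On the problems of Theorem 3 with $\tau=1/2$, Theorem 2 shows that the convex algorithm comes within 1 of the maximum loglikelihood in polynomially many iterations, while EM needs exponentially many. The advantage can thus be exponential even when that cost is ignored. Second, smoothing is credited there with improving the conditioning of the problem. It does so in Example 1, but Theorems 1 and 2 together show that at weak attenuation it is also what allows the convex algorithm to stall.

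These are worst case statements, and we report no simulations. Theorem 1 starts from an image that is small compared with the solution, although only by a polynomial factor. Its doubly exponential bound uses the equality $Y_2=d_2$. Theorem 3 has large exponents, concerns the exact M step, and uses intersection lengths that we do not claim arise from a standard scanner. In floating point arithmetic, the small pixels in large instances would underflow.

Two questions remain open. We have no matching upper bound for the penalized algorithms, so their worst case may be slower than shown here. We also do not know whether the unpenalized convex algorithm keeps a polynomial bound when the line integrals exceed 1.

## REFERENCES

[1] A. R. De Pierro, "On the relation between the ISRA and the EM algorithm for positron emission tomography," *IEEE Trans. Med. Imag.*, vol. 12, pp. 328–333, 1993.

[2] A. R. De Pierro, "A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography," *IEEE Trans. Med. Imag.*, vol. 14, pp. 132–137, 1995.

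[3] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412, 2017.

[4] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra Appl.*, vol. 130, pp. 25–42, 1990.

[5] H. Erdoğan and J. A. Fessler, "Monotonic algorithms for transmission tomography," *IEEE Trans. Med. Imag.*, vol. 18, pp. 801–814, 1999.

[6] J. A. Fessler, N. H. Clinthorne, and W. L. Rogers, "On complete-data spaces for PET reconstruction algorithms," *IEEE Trans. Nuclear Science*, vol. 40, pp. 1055–1061, 1993.

[7] K. Lange, M. Bahn, and R. Little, "A theoretical study of some maximum likelihood algorithms for emission and transmission tomography," *IEEE Trans. Med. Imag.*, vol. 6, pp. 106–114, 1987.

[8] K. Lange and R. Carson, "EM reconstruction algorithms for emission and transmission tomography," *J. Comput. Assist. Tomog.*, vol. 8, pp. 306–316, 1984.

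[9] K. Lange and J. A. Fessler, "Globally convergent algorithms for maximum a posteriori transmission tomography," *IEEE Trans. Im. Proc.*, vol. 4, pp. 1430–1438, 1995.

[10] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," arXiv:2102.11270, 2021.

[11] T. Modrzyk, E. Bretin, and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, Boston, 2004.

[13] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, 2021.
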